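# Training Probabilistic Filters without Backpropagation through Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Strictly proper scoring rules make the Bayesian filter the minimizer of a loss that can be computed from simulated states and observations. We ask whether gradient training finds this minimizer. The loss is nonconvex, and in practice its gradient is truncated in time. We prove convergence for the logarithmic score when the gradient is truncated after a single step, so that the forecast model is never differentiated.

For log-linear analysis maps that contain the Bayes update, we obtain an explicit rate under a second-moment bound on the gradients. For stationary dissipative models with nondegenerate Gaussian noise, we show that a sufficiently large neural ensemble filter, trained by projected stochastic gradient descent on one trajectory, approximates the Bayesian filter at all times after a transient. This second result is qualitative, and it assumes neither realizability nor filter stability.

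We also prove a converse. Consider possibly time-dependent models on a finite set of at least three states, with realizable log-linear analysis maps. Among regular strictly proper scores and periodic truncation lengths, including no truncation, only the logarithmic score with one-step truncation makes the mean training flow converge on every such problem. For the energy score and any finite truncation length, we construct a two-dimensional linear–Gaussian problem on which descent along the expected truncated gradient diverges.

**Keywords:** data assimilation, Bayesian filtering distribution, proper scoring rules, truncated backpropagation, global convergence

## 1 Introduction

The *Bayesian filter* is the conditional law of the current state of a dynamical system given the observations received so far. *Learned filters* approximate it by a recursion whose analysis step has trainable parameters. Bach et al. (2026) train such a recursion by scoring its output against simulated true states with a strictly proper scoring rule. They show that, if the Bayes update is realizable, the minimizers of the population mean-field loss reproduce the Bayesian filter. Under ergodicity assumptions they also identify the long-time limit of the single-trajectory loss at the exact parameter.

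These results describe the target of training and leave open whether training reaches it. Each analysis is an input to the next, so the loss can be nonconvex even when a single analysis step is a convex problem. Its gradient passes through the forecast model, which may be chaotic or may have no adjoint. Bach et al. (2026) detach the computational graph every five cycles. They motivate this by filter stability and explicitly make no convergence claim.

We show that the choice of score is decisive. With the logarithmic score one can discard every derivative through time. The remaining vector field need not be close to the gradient of the loss, but an entropy identity shows that it points toward the Bayes update. On finite state spaces with at least three states, no other regular score has this property for all models.

We review related work in Subsection 1.1, fix notation in Subsection 1.2, and list our results in Subsection 1.3. Subsection 1.4 illustrates how truncation can fail.

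### 1.1 Literature Review

#### 1.1.1 Theory for learned filters

Neural analysis maps were trained by McCabe and Brown (2021) and Boudier et al. (2023), among others. The latter use the logarithmic score with truncated backpropagation and characterize the global minimizers of their loss. Bishop and Bonilla (2022) prove that recurrent networks approximating the optimal filter exist. Recent finite-ensemble analyses treat prescribed transport or Kalman updates (Jorgensen et al., 2026; Cheng et al., 2026). These works do not prove that gradient training of a recurrent filter converges.

The closest algorithmic result is due to Sun et al. (2016), who build on Ross et al. (2011). They prove consistency when a separate realizable predictor is fitted exactly at each time. For a single shared predictor, they bound the loss by a regret term plus the best one-step loss on the inputs that the learner generated. We use the same no-regret viewpoint. The additional task is to compare with the Bayesian filter, since the learner's inputs may already have lost information.

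#### 1.1.2 Optimization of recurrent models

General results on recurrent training give local convergence with growing truncation length (Massé and Ollivier, 2020) or convergence to stationary points (Aicher et al., 2019; Lam et al., 2025). Schiller and Müller (2026) bound the optimality gap under a Polyak–Łojasiewicz condition. Shalev-Merin (2026) reports empirical success with one-step derivatives. Global results are available for linear systems (Hardt et al., 2018; Umenberger et al., 2022).

Our argument is a nonlinear analogue of the analysis of temporal-difference learning by Tsitsiklis and Van Roy (1997). Our counterexamples are in the spirit of Baird (1995) and of the positive-real conditions of Ljung (1977). We treat wide networks by linearization, as in Chizat et al. (2019) and Cai et al. (2019).

#### 1.1.3 Relative entropy and scoring rules

Boyen and Koller (1998) used contraction of relative entropy to control approximate filters. Our identity is a conditional form of the three-point identity of Chen and Teboulle (1993). Monotonicity under Markov kernels is known to single out the Fisher metric and relative entropy (Čencov, 1982; Jiao et al., 2014), and locality singles out the logarithmic score (Bernardo, 1979). Our converse shows that convergence of training forces this monotonicity.

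### 1.2 Notation

We write $\mu(f)=\int f\,d\mu$ and $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. Relative entropy is denoted by $\mathrm{KL}$, so Pinsker's inequality reads $2\|\mu-\nu\|_{\rm TV}^2\le \mathrm{KL}(\mu\|\nu)$. A measure and its density share a symbol. Vector norms are Euclidean unless subscripted, and $\tanh$ acts componentwise. A dagger marks true states and observations.

### 1.3 Contributions and Overview

1. **A rate for general models.** For log-linear analysis maps that approximately contain the Bayes update, Theorem 1 bounds the filtering error after $M$ one-step gradient updates on independent trajectories. The constants involve a parameter radius, a gradient bound and a memory length. The dimension does not otherwise appear.

2. **Convergence of a neural ensemble filter from one trajectory.** Theorem 2 covers dissipative models with nondegenerate Gaussian noise. It accounts for the finite ensemble, the network, the dependent data and the optimizer, and it holds for all late times with the parameters frozen. It gives no useful bound on the required sizes. We know of no earlier guarantee of this kind for a nonlinear ensemble filter.

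3. **A classification.** On finite state spaces with at least three states, with time-dependent models allowed, Theorem 3 determines which pairs of regular score and truncation length always converge. Up to rescaling and adding a function of the outcome, there is exactly one.

4. **Divergence of energy-score training.** Theorem 4 shows that filter stability alone does not justify truncation. For each finite truncation length, it gives a divergent example whose filter forgets its initial condition in two steps.

Section 2 gives the background. Section 3 proves the convergence theorems and Section 4 the negative results. Section 5 concludes, and Appendix A contains two approximation lemmas.

### 1.4 An Illustrative Linear–Gaussian Example

Let the state be $v=(v_1,v_2)$ and let $0<\varsigma\le1$. Take the forecast map, process-noise covariance, observation map and observation-noise variance to be

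$$\Psi(v)=(v_2/\varsigma,\,0),\qquad \Sigma=\mathrm{diag}(1,\varsigma^2),\qquad h(v)=v_1,\qquad \Gamma=2. \tag{1.1}$$

The stationary Kalman gain is $K=(1/2,0)^\top$. For a truncation length $k$, add one trainable bias to the perturbed-observation update:

$$v=\hat v+K(y^\dagger-\hat y)+\theta u,\qquad u=\big(\tfrac1{2k}-1,\ 2\varsigma\big). \tag{1.2}$$

The choice $\theta=0$ is exact. Increasing $\theta$ immediately moves the first coordinate to the left. One cycle later, the small shift in the second coordinate has moved it further to the right. The energy score barely sees the second coordinate. After each detachment, training therefore observes a rightward error and tries to correct it by increasing $\theta$, which enlarges the error. Theorem 4 shows that this effect outweighs all other terms in the gradient.

## 2 Background

We recall the filtering problem, define the filters to be trained, and describe the training rule.

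### 2.1 The Filtering Problem

The state $v_j^\dagger$ is a Markov chain on a Polish space, with initial law $\pi_0$ and forecast operator $\mathsf P$. Given the states, the observations $y_j^\dagger$ are independent with positive densities $\ell(\cdot\mid v_j^\dagger)$. Put $Y_j^\dagger=(y_1^\dagger,\dots,y_j^\dagger)$ and $\pi_j=\mathrm{Law}(v_j^\dagger\mid Y_j^\dagger)$.

Let $\mathsf Q\nu(dv,dy)=\nu(dv)\ell(y\mid v)\,dy$, and let $\mathsf B(\rho;y)$ be the conditional law of $v$ given $y$ under $\rho$. Then $\pi_j=\mathsf B(\mathsf{QP}\pi_{j-1};y_j^\dagger)$.

To measure memory, let $\Pi$ be a kernel from $L$-tuples of observations to states, and set

$$\beta_\Pi(u)=\mathbb E_u\big\|\mathrm{Law}_u(v_L^\dagger\mid Y_L^\dagger)-\Pi(Y_L^\dagger)\big\|_{\rm TV},\qquad \beta(L)=\inf_\Pi\sup_u\beta_\Pi(u). \tag{2.1}$$

The subscript $u$ means that $v_0^\dagger=u$. Only Theorem 2 uses the following assumption.

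**Assumption 1 (Dissipative model).** The states and observations lie in $\mathbb R^{d_v}$ and $\mathbb R^{d_y}$ and satisfy

$$v_{j+1}^\dagger=\Psi(v_j^\dagger)+\xi_j^\dagger,\qquad y_{j}^\dagger=h(v_{j}^\dagger)+\eta_{j}^\dagger .$$

The noises are independent centered Gaussians with positive definite covariances $\Sigma$ and $\Gamma$. The map $\Psi$ is measurable, with $\|\Psi(v)\|\le\alpha\|v\|+C_\Psi$ for some $\alpha\in[0,1)$. The map $h$ is continuous with polynomial growth. The chain starts in its invariant law $\mu$.

With nondegenerate noise, this covers the exact Lorenz '63 and Lorenz '96 flow maps, by their energy estimates. It also covers the doubling map $\Psi(v)=2v \bmod 1$.

We use two published results. First, $\|v\|$ is a Lyapunov function whose sublevel sets are small. Harris' theorem (Hairer and Mattingly, 2011) therefore gives a unique invariant law $\mu$ and constants $C,c>0$ with

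$$\|\mathsf P^t\delta_u-\mu\|_{\rm TV}\le C(1+\|u\|)e^{-ct}. \tag{2.2}$$

Iterating the bound on $\Psi$ shows that $\mu$ has all moments.

Second, suppose the signal converges to equilibrium in total variation from every point and the likelihood is positive. Then the exact filters started from $\delta_u$ and from $\mu$ merge in total variation, $\mathbb P_u$-almost surely (Tong and van Handel, 2012, Theorem 2.10 and Lemmas 2.16 and 2.18). Writing $\Pi_L=\mathrm{Law}_\mu(v_L^\dagger\mid Y_L^\dagger)$, dominated convergence gives

$$\mu(\beta_{\Pi_L})\to0\qquad\text{as }L\to\infty. \tag{2.3}$$

### 2.2 Parameterized Filters

At cycle $j$ the filter forms an input $s_j$ and returns

$$q_j=\mathsf B_\theta(s_j),\qquad \mathsf B_\theta(s)(dv)\propto e^{f_\theta(v;s)}\lambda_s(dv). \tag{2.4}$$

The base measure $\lambda_s$ has no trainable parameters. The input may be any measurable function of $\theta$, $Y_j^\dagger$, the filter's initial condition and its own random numbers.

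A mean-field filter uses $s_j=(\mathsf Pq_{j-1},y_j^\dagger)$. An ensemble filter draws $v_{j-1}^{(1)},\dots,v_{j-1}^{(N)}$ independently from $q_{j-1}$ and forecasts them independently to $\hat v_j^{(1)},\dots,\hat v_j^{(N)}$. Its input consists of these forecasts and $y_j^\dagger$. In either case we write

$$\rho_j=\mathsf{QP}q_{j-1},\qquad b_j=\mathsf B(\rho_j;y_j^\dagger).$$

Thus $b_j$ is the exact Bayes update of the filter's previous output.

### 2.3 Proper Scoring Rules and Truncated Gradients

A score $\mathsf S$ is *strictly proper* if $q\mapsto\int\mathsf S(q,v)\,p(dv)$ is uniquely minimized at $q=p$ (Gneiting and Raftery, 2007). The training loss over $J$ cycles is $J^{-1}\sum_{j=1}^J\mathsf S(q_j,v_j^\dagger)$.

*Truncation with length $k$* differentiates the $j$th term with the filter at time $j^\flat=k\lfloor (j-1)/k\rfloor$ held fixed. For $k=\infty$ we put $j^\flat=0$, which gives the exact gradient.

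For the logarithmic score $-\log q(v)$ and $k=1$, the truncated gradient is

$$\hat g=\frac1J\sum_{j=1}^J\Big[q_j\big(\nabla_\theta f_\theta(\cdot\,;s_j)\big)-\nabla_\theta f_\theta(v_j^\dagger;s_j)\Big], \tag{2.5}$$

where $s_j$ is not differentiated. The integral against $q_j$ may be replaced by the average over the analysis ensemble without changing the expectation. Computing (2.5) then needs no normalizing constant and no derivative of the forecast model.

We train on a closed convex set $\Theta$ by

$$\theta_{m+1}=\mathrm{Proj}_\Theta(\theta_m-\gamma\hat g_m),\qquad m=1,\dots,M. \tag{2.6}$$

The output $\hat\theta$ is drawn uniformly from $\theta_1,\dots,\theta_M$. Suppose that $\theta^\circ\in\Theta$, $\|\theta_1-\theta^\circ\|\le R$, $\mathbb E\|\hat g_m\|^2\le G^2$ and $\gamma=R/(G\sqrt M)$. Summing the inequalities

$$\|\theta_{m+1}-\theta^\circ\|^2\le\|\theta_m-\theta^\circ\|^2-2\gamma\langle\hat g_m,\theta_m-\theta^\circ\rangle+\gamma^2\|\hat g_m\|^2$$

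gives the standard estimate (Zinkevich, 2003)

$$\frac1M\sum_{m=1}^M\mathbb E\langle\hat g_m,\theta_m-\theta^\circ\rangle\le\frac{RG}{\sqrt M}. \tag{2.7}$$

This estimate does not require $\hat g_m$ to be the gradient of any function.

## 3 Learning the True Filter with the Logarithmic Score

In view of (2.7), it suffices to bound $\langle\hat g,\theta-\theta^\circ\rangle$ from below in terms of the filtering error. Subsection 3.1 provides the two ingredients. Subsections 3.2 and 3.3 apply them to log-linear and neural analysis maps.

### 3.1 An Entropy Identity for the Truncated Gradient

Consider one run of $J$ cycles. Let $\omega$ be a random element that determines the parameter, the filter's initial condition and all of its random numbers. We require that $(v_j^\dagger,y_j^\dagger)_{j\ge1}$ be conditionally independent of $\omega$ given $v_0^\dagger$. Define

$$\mathcal G_j=\sigma(\omega,Y_j^\dagger),\qquad p_j=\mathrm{Law}(v_j^\dagger\mid\mathcal G_j),\qquad D_j=\mathbb E\,\mathrm{KL}(p_j\|q_j).$$

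If $\omega$ is independent of the trajectory, then $p_j=\pi_j$. The general case allows parameters trained on the past of the same trajectory.

Given $\mathcal G_{j-1}$, the pair $(v_j^\dagger,y_j^\dagger)$ has law $\rho_j^\dagger=\mathsf{QP}p_{j-1}$. By the data processing inequality,

$$\mathbb E\,\mathrm{KL}(\rho_j^\dagger\|\rho_j)\le D_{j-1}. \tag{3.1}$$

Let $\sigma_j$ be the law, given $\mathcal G_{j-1}$, of $(v,y_j^\dagger)$ with $v$ drawn from $q_j$. It has the same observation marginal as $\rho_j^\dagger$.

**Proposition 1 (Entropy identity).** *Let $\tilde\rho_j$ be a $\mathcal G_{j-1}$-measurable state–observation law, and put $c_j=\mathsf B(\tilde\rho_j;y_j^\dagger)$. Suppose that $\tilde D_j=\mathbb E\,\mathrm{KL}(\rho_j^\dagger\|\tilde\rho_j)$ is finite, that $q_j$ and $c_j$ are equivalent, and that $\mathbb E\,(q_j+p_j)(|\log dq_j/dc_j|)<\infty$. Then $D_j<\infty$ and*

$$\mathbb E\,(q_j-p_j)\Big(\log\frac{dq_j}{dc_j}\Big)=D_j-\tilde D_j+\mathbb E\,\mathrm{KL}(\sigma_j\|\tilde\rho_j). \tag{3.2}$$

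**Proof.** Let $O_j$ be the expected relative entropy of the observation marginal of $\rho_j^\dagger$ with respect to that of $\tilde\rho_j$. The chain rule gives

$$\tilde D_j=O_j+\mathbb E\,\mathrm{KL}(p_j\|c_j),\qquad \mathbb E\,\mathrm{KL}(\sigma_j\|\tilde\rho_j)=O_j+\mathbb E\,\mathrm{KL}(q_j\|c_j).$$

All these terms are finite, and so is $D_j=\mathbb E\,\mathrm{KL}(p_j\|c_j)-\mathbb E\,p_j(\log dq_j/dc_j)$. The left side of (3.2) therefore equals $\mathbb E\,\mathrm{KL}(q_j\|c_j)+D_j-\mathbb E\,\mathrm{KL}(p_j\|c_j)$. Substituting the two chain rules proves the claim. ∎

For $\tilde\rho_j=\rho_j$, inequality (3.1) gives $D_j-\tilde D_j\ge D_j-D_{j-1}$, which telescopes. The last term of (3.2) then controls the residual

$$r_j=\mathbb E\|\sigma_j-\rho_j\|_{\rm TV}.$$

Conditioning can amplify errors in total variation. These residuals nevertheless accumulate only additively, because they are errors in joint laws.

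**Proposition 2 (Residuals add).** *For $j\ge L$ and any kernel $\Pi$ as in (2.1),*

$$\mathbb E\big\|q_j-\Pi(y_{j-L+1}^\dagger,\dots,y_j^\dagger)\big\|_{\rm TV}\le2\sum_{i=j-L+1}^jr_i+\mathbb E\,q_{j-L}(\beta_\Pi). \tag{3.3}$$

*If $q_0=p_0$, then also $\mathbb E\|q_j-p_j\|_{\rm TV}\le\sum_{i=1}^jr_i$ for every $j$.*

**Proof.** Let $\Lambda_j$ be the law of $(\omega,Y_j^\dagger,v)$ with $v$ drawn from $q_j$. Let $\mathsf K$ be the Markov kernel that advances $v$ by $\mathsf P$ and appends an observation of the new state.

The laws $\Lambda_j$ and $\mathsf K\Lambda_{j-1}$ have the same marginal on $(\omega,Y_{j-1}^\dagger)$. Their conditional laws given these variables are $\sigma_j$ and $\rho_j$, so their distance is $r_j$. Markov kernels do not increase total variation, and hence

$$\|\Lambda_j-\mathsf K^L\Lambda_{j-L}\|_{\rm TV}\le\sum_{i=j-L+1}^jr_i .$$

If $q_0=p_0$, then $\mathsf K^j\Lambda_0$ is the law of $(\omega,Y_j^\dagger,v_j^\dagger)$. Taking $L=j$ proves the second claim.

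Now let $\mathsf R$ be the kernel that redraws $v$ from $\Pi$ evaluated at the last $L$ observations. The left side of (3.3) is $\|\Lambda_j-\mathsf R\Lambda_j\|_{\rm TV}$. By the triangle inequality it is at most

$$2\sum_{i=j-L+1}^jr_i+\|\mathsf K^L\Lambda_{j-L}-\mathsf R\mathsf K^L\Lambda_{j-L}\|_{\rm TV}.$$

If $\Lambda_{j-L}$ is replaced by a point mass with state coordinate $u$, the last term equals $\beta_\Pi(u)$. Convexity of total variation completes the proof. ∎

### 3.2 Log-Linear Analysis Maps

In this subsection $f_\theta(v;s)=\langle\theta,\varphi(v;s)\rangle$. The features may depend nonlinearly on the input, as when the last layer of a network is trained. Each update uses an independent trajectory, and $q_0=\pi_0$. For a fixed parameter, put

$$g(\theta)=\mathbb E\hat g,\qquad \mathcal E(\theta)=\frac1J\sum_{j=1}^J\mathbb E\|q_j-\pi_j\|_{\rm TV}.$$

**Assumption 2 (Approximate realizability).** There are $\theta^\circ\in\Theta$ and $\delta\ge0$, with $\|\theta_1-\theta^\circ\|\le R$, such that the following hold along the run with any parameter $\theta\in\Theta$:

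1. $|\log d\mathsf B_{\theta^\circ}(s_j)/db_j|\le\delta$ almost surely, for every $j$;
2. $\mathbb E\,(q_j+\pi_j)(|\log dq_j/db_j|)<\infty$ for every $j$, and $\mathbb E\|\hat g\|^2\le G^2$.

If the features are bounded, condition 2 follows from condition 1 with $G=2\sup\|\varphi\|$.

**Theorem 1.** *Under Assumption 2, run (2.6) with $\gamma=R/(G\sqrt M)$. For every integer $1\le L\le J$,*

$$\mathbb E\,\mathcal E(\hat\theta)\le4\beta(L)\mathbf 1_{L<J}+\frac{3L\sqrt{RG}}{M^{1/4}}+4L^2\delta. \tag{3.4}$$

*If $\delta=0$, then every $\theta\in\Theta$ satisfies*

$$\langle g(\theta),\theta-\theta^\circ\rangle\ge2\,\mathcal E(\theta)^2/J^2. \tag{3.5}$$

*Inequality (3.5), and (3.4) with $L=J$, also hold for time-dependent models.*

**Proof.** The function $\langle\theta-\theta^\circ,\varphi(\cdot\,;s_j)\rangle$ differs from $\log dq_j/db_j$ by a constant and a function bounded by $\delta$. The measure $q_j-\pi_j$ annihilates constants, so

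$$\langle g(\theta),\theta-\theta^\circ\rangle\ge\frac1J\sum_{j=1}^J\mathbb E\,(q_j-\pi_j)\Big(\log\frac{dq_j}{db_j}\Big)-2\delta\,\mathcal E(\theta).$$

Apply Proposition 1 with $\tilde\rho_j=\rho_j$. Its finiteness hypothesis follows inductively from $D_0=0$ and (3.1). Moreover $\sum_j(D_j-\tilde D_j)\ge D_J\ge0$. With $\bar r=J^{-1}\sum_jr_j$, Pinsker's and Jensen's inequalities give

$$\langle g(\theta),\theta-\theta^\circ\rangle\ge2\bar r^2-2\delta\,\mathcal E(\theta). \tag{3.6}$$

The second claim of Proposition 2 gives $\mathcal E(\theta)\le J\bar r$, and (3.5) follows.

For $j>L$, apply (3.3) both to the learned filter and to the exact filter, whose residuals vanish. For $j\le L$, use the second claim of Proposition 2. Each residual occurs in at most $L$ windows, so

$$\mathcal E(\theta)\le2L\bar r+2\beta(L)\mathbf 1_{L<J}.$$

Put $x=\mathbb E\,\mathcal E(\hat\theta)$ and $a=RG/\sqrt M$. Average over the iterates and use (2.7), (3.6) and Jensen's inequality to obtain

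$$x-2\beta(L)\mathbf 1_{L<J}\le2L\sqrt{a/2+\delta x}\le L\sqrt{2a}+x/2+2L^2\delta .$$

This proves (3.4). Time homogeneity was used only through $\beta(L)$. ∎

**Remark 1 (Memory and truncation).** With $L=J$, the theorem needs no stability or mixing and allows deterministic chaotic dynamics. If $\beta(L)\to0$, $\delta=0$ and the features are bounded, the number of updates needed for a given accuracy is independent of $J$. The truncation length is one, however long the memory of the filter.

### 3.3 Neural Ensemble Filters Trained on One Trajectory

We now remove realizability, work with a finite ensemble, and use dependent data.

**Ensemble encoder.** Fix continuous functions $\psi_i:\mathbb R^{d_v}\to[-1,1]$ whose linear combinations uniformly approximate every compactly supported continuous function. Gaussian bumps with rational centers and widths are an example. With $\psi=(\psi_1,\dots,\psi_{d_z})$, set

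$$z_j=\frac1N\sum_{n=1}^N\psi(\hat v_j^{(n)}),\qquad s_j=(z_j,y_j^\dagger).$$

This input is permutation invariant, and the ensemble is the filter's only memory.

**Analysis map.** The base measure is the Laplace law $\lambda(v)=2^{-d_v}e^{-\|v\|_1}$. The network has width $W$:

$$f_\theta(v;z,y)=\frac1{\sqrt W}\sum_{i=1}^Wa_i\tanh\langle w_i,x\rangle,\qquad x=(\tanh v,\,z,\,\tanh y,\,1)\in\mathbb R^{d_x}.$$

Both layers are trained. Initially $a_i=0$ and the $w_i$ are independent standard Gaussians. The set $\Theta$ is the ball of radius $R$ around this initialization. On $\Theta$ we have $|f_\theta|\le R$, so the members can be drawn exactly by rejection sampling.

**Training.** Run the filter along one trajectory of $MJ$ cycles, without restarting the ensemble. After each segment of $J$ cycles, update the parameter by (2.5)–(2.6) with $\gamma=R/(3\sqrt M)$.

For a frozen parameter, let $\mathrm{err}_j(\theta)=\mathbb E\|q_j-\pi_j\|_{\rm TV}$. This error is evaluated on an independent test trajectory, starting from an arbitrary fixed ensemble.

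**Theorem 2.** *Let Assumption 1 hold and let $\varepsilon>0$. There exist $d_z$, $N_0$ and $R_0$ with the following property. For every $N\ge N_0$ and $R\ge R_0$ there are $j_0,W_0,J_0,M_0$ such that, whenever $W\ge W_0$, $J\ge J_0$ and $M\ge M_0$,*

$$\mathbb E\Big[\sup_{j\ge j_0}\mathrm{err}_j(\hat\theta)\Big]\le\varepsilon .$$

*The outer expectation is over the training trajectory, the initialization and all random choices made in training.*

Since the members are independent draws from $q_j$, their average of any test function $|\phi|\le1$ has mean absolute error at most $2\,\mathrm{err}_j+N^{-1/2}$.

**Proof.** We prove the bound $6\varepsilon$. Throughout, $C$ depends only on the model.

By (2.3), choose $L_0$ with $\mu(\beta_{\Pi_{L_0}})\le\varepsilon$, and write

$$\varpi_j=\Pi_{L_0}(y_{j-L_0+1}^\dagger,\dots,y_j^\dagger).$$

Let $T\ge2$ be a radius, to be fixed in Step 3 in terms of $\varepsilon$ and the model. Put $\mathcal C_T=\{(v,y):\|v\|\le T,\ \|y-h(v)\|\le T\}$.

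Lemma A.1 supplies $d_z$, $N_0$, a continuous function $F$, and joint densities $\tilde\rho_z$ whose conditional laws are proportional to $e^F\lambda$. Lemma A.2, with tolerance $1/T$, supplies $R_0$, $W_0$ and a comparison parameter $\theta^\circ$. These objects are used only in the proof.

**Step 1: The entropy inequality on one segment.** Number the cycles of the segment $1,\dots,J$. Let $\omega$ contain the initialization, the filter's random numbers, and all states and observations up to the start of the segment. This meets the requirement of Subsection 3.1. Put

$$\tilde\rho_j=\tilde\rho_{z_j},\qquad t_j=\mathbb E\|\sigma_j-\tilde\rho_j\|_{\rm TV}.$$

All densities of the form $\mathsf{QP}\nu$ are bounded by one constant. By Lemma A.1(b), both $\log(\rho_j/\tilde\rho_j)$ and $\log(\rho_j^\dagger/\tilde\rho_j)$ are therefore at most

$$H(v,y)=C+\log T+\|v\|_1+\|y\|_1 .$$

In particular $\tilde D_j\le C+\log T$ for every $j$. This bound at $j=1$ absorbs the dependence between successive segments.

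For $j\ge2$, Lemma A.1(c) and fourth moments show that $\log(\rho_j/\tilde\rho_j)(v_j^\dagger,y_j^\dagger)\le3/T$ outside an event of probability at most $CT^{-4}$. On that event we use the bound $H$ and the Cauchy–Schwarz inequality. Together with (3.1), this gives

$$\tilde D_j=\mathbb E\,\mathrm{KL}(\rho_j^\dagger\|\rho_j)+\mathbb E\log\frac{\rho_j}{\tilde\rho_j}(v_j^\dagger,y_j^\dagger)\le D_{j-1}+\frac CT .$$

The function $\log dq_j/dc_j$ is bounded and equals $f_\theta-F$ up to a constant. By Lemma A.2, replacing $f_\theta-F$ by $\langle\nabla_\theta f_\theta,\theta-\theta^\circ\rangle$ changes the left side of (3.2) by at most $2/T$. Summing (3.2) over $j$ and applying Pinsker's inequality yields

$$\mathbb E\langle\hat g,\theta-\theta^\circ\rangle\ge\frac2J\sum_{j=1}^Jt_j^2-\frac CT-\frac{C+\log T}J .$$

Lemma A.2 also gives $\|\hat g\|\le3$. Restore the segment index $m$ and use (2.7). For $J\ge T^2$ and $M\ge R^2T^2$,

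$$\frac1{MJ}\sum_{m=1}^M\sum_{j=1}^Jt_{m,j}\le CT^{-1/2}. \tag{3.7}$$

**Step 2: Tightness and residuals.** The state marginal of $\mathbb E\sigma_j$ is $\mathbb Eq_j$. Lemma A.1(b) therefore implies

$$\mathbb E\,q_j(\|v\|>T+1)\le t_j+1/T. \tag{3.8}$$

If $\|u\|\le T+1$, dissipativity and Markov's inequality give

$$(\mathsf{QP}\delta_u)(\mathcal C_T^c)\le\mathbb P\big(\alpha+C_\Psi+\|\xi\|>(1-\alpha)T\big)+\mathbb P(\|\eta\|>T)\le C/T .$$

Thus $\mathbb E\rho_j(\mathcal C_T^c)\le t_{j-1}+C/T$ for $j\ge2$. Since $\|\rho_j-\tilde\rho_j\|_{\rm TV}=\int(\rho_j-\tilde\rho_j)_+$, Lemma A.1(c) gives

$$\mathbb E\|\rho_j-\tilde\rho_j\|_{\rm TV}\le\mathbb E\rho_j(\mathcal C_T^c)+3/T+T^{-4}.$$

Consequently,

$$r_j\le t_j+t_{j-1}+C/T,\qquad j\ge2. \tag{3.9}$$

**Step 3: Accuracy during training.** Let $L_1=\lceil2c^{-1}\log T\rceil$, with $c$ from (2.2), and let $L=L_0+L_1$. Let $\Pi$ apply $\Pi_{L_0}$ to the last $L_0$ of $L$ observations. Condition on the trajectory up to time $L_1$. Convexity and (2.2) show that, for $\|u\|\le T+1$,

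$$\beta_\Pi(u)\le(\mathsf P^{L_1}\delta_u)(\beta_{\Pi_{L_0}})\le\varepsilon+C/T .$$

Elsewhere $\beta_\Pi\le1$. Combining (3.3), (3.8) and (3.9), we obtain for $j>L$

$$\mathbb E\|q_j-\varpi_j\|_{\rm TV}\le\varepsilon+4\sum_{i=j-L}^jt_i+\frac{CL}T .$$

By (3.7),

$$\frac1{MJ}\sum_{m=1}^M\sum_{j=L+1}^J\mathbb E\|q_{m,j}-\varpi_{m,j}\|_{\rm TV}\le\varepsilon+CLT^{-1/2}\le2\varepsilon. \tag{3.10}$$

The last inequality fixes $T$, which is possible because $L$ grows logarithmically in $T$. The choice does not depend on $J$. Hence neither do $d_z$, $N_0$ and $R_0$.

**Step 4: Freezing the parameter.** Every analysis distribution dominates $e^{-2R}\lambda$. Consider two copies of the filter with the same parameter and observations. They can be coupled so that their ensembles coincide with probability at least $e^{-2RN}$ at each analysis, and remain equal afterwards. Choose $j_0>L$ with $(1-e^{-2RN})^{j_0-1}\le\varepsilon$.

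For an initial ensemble $X$ and a string $Y$ of $j_0$ observations, let $\Phi_\theta(X,Y)$ be the expectation of $\|q_{j_0}-\varpi_{j_0}\|_{\rm TV}$ over the filter's random numbers. The coupling gives

$$|\Phi_\theta(X,Y)-\Phi_\theta(0,Y)|\le\varepsilon\qquad\text{for all }X,\ Y\text{ and }\theta\in\Theta, \tag{3.11}$$

where $0$ is the ensemble with all members at the origin. Let $e(\theta)$ be the mean of $\Phi_\theta(0,Y)$ over a stationary string $Y$.

Fix a training segment $m$ and a cycle $j\ge j_0$. The past of the segment determines $\theta_m$. Given this past, (2.2) shows that the law of the $j_0$ observations ending at $j$ is within $C(1+\|v_0^\dagger\|)e^{-c(j-j_0)}$ of the stationary law. Apply (3.11) to the ensemble at time $j-j_0$ to get

$$\mathbb E\|q_{m,j}-\varpi_{m,j}\|_{\rm TV}\ge\mathbb E\,e(\theta_m)-\varepsilon-Ce^{-c(j-j_0)}.$$

Sum over $m$ and $j_0\le j\le J$, and use (3.10). If $J\ge(j_0+C)/\varepsilon$, this gives $\mathbb E\,e(\hat\theta)\le4\varepsilon$.

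On the test trajectory, (3.11) and stationarity give $\mathbb E\|q_j-\varpi_j\|_{\rm TV}\le e(\theta)+\varepsilon$ for every $j\ge j_0$. Inequality (3.3) for the exact filter gives $\mathbb E\|\pi_j-\varpi_j\|_{\rm TV}\le\mu(\beta_{\Pi_{L_0}})\le\varepsilon$. Hence $\sup_{j\ge j_0}\mathrm{err}_j(\theta)\le e(\theta)+2\varepsilon$, and the result follows. ∎

## 4 Other Scoring Rules and Longer Truncations

We next show that the choices made in Section 3 are necessary for a guarantee that covers all models.

### 4.1 Classification on Finite State Spaces

Fix a finite state space with at least three states, and let $\Delta$ be its open probability simplex. Call a score *regular* if it is strictly proper on $\Delta$, each $\mathsf S(\cdot,v)$ is smooth there, and $\mathsf S(q,v)$ has a finite limit as $q\to\delta_v$. The logarithmic, Brier and spherical scores are regular. So is the energy score on any finite subset of Euclidean space.

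A *finite problem* consists of a horizon $J$, a prior $\pi_0\in\Delta$, transition matrices $\mathsf P_j$ mapping $\Delta$ into itself, and positive likelihoods on a finite observation set. Its filter starts from $q_0=\pi_0$ and is given by

$$q_j\propto e^{\langle\theta,\varphi(\cdot\,;s_j)\rangle}\,b_j,\qquad s_j=(j,\mathsf P_jq_{j-1},y_j^\dagger),$$

where $\varphi$ is smooth in the forecast. The parameter $\theta=0$ realizes the Bayes update.

Let $g_k(\theta)$ be the expected gradient of the $\mathsf S$-loss under truncation length $k$. Call $(\mathsf S,k)$ *globally convergent* if, for every finite problem and every initial parameter, the flow $\dot\theta=-g_k(\theta)$ exists for all time and satisfies $\mathcal E(\theta_t)\to0$.

**Theorem 3.** *Let $\mathsf S$ be regular and $k\in\mathbb N\cup\{\infty\}$. Then $(\mathsf S,k)$ is globally convergent if and only if*

$$k=1\quad\text{and}\quad\mathsf S(q,v)=-\kappa\log q(v)+\zeta(v)$$

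*for some $\kappa>0$ and some function $\zeta$. For every other pair with $k<\infty$, there is a problem with one scalar parameter on which $\mathcal E(\theta_t)$ stays bounded away from zero for each initial value $\theta_0\ne0$.*

**Proof.**

**Step 1: Sufficiency.** For the stated pair, $g_1=\kappa g$. By (3.5),

$$\frac d{dt}\|\theta_t\|^2\le-4\kappa\,\mathcal E(\theta_t)^2/J^2 .$$

The trajectory is therefore bounded, and $\int_0^\infty\mathcal E(\theta_t)^2dt<\infty$. The map $t\mapsto\mathcal E(\theta_t)$ is uniformly continuous, so it tends to zero.

**Step 2: Linearization at the Bayesian filter.** Let $\mathcal H(q)=\sum_vq(v)\mathsf S(q,v)$. A tangent vector is a vector whose entries sum to zero. For every such $u$, propriety gives

$$\sum_vq(v)\,\partial_u\mathsf S(q,v)=0. \tag{4.1}$$

Hence $\partial_u\mathcal H(q)=\sum_vu(v)\mathsf S(q,v)$. Define

$$\mathfrak m_q(w,u)=-\partial_w\partial_u\mathcal H(q)=-\sum_vw(v)\,\partial_u\mathsf S(q,v).$$

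Since $\mathcal H$ is strictly concave, this form is nonnegative and not identically zero. By (4.1), $\sum_v\pi(v)\partial_u\mathsf S(q,v)=\mathfrak m_q(q-\pi,u)$.

Take uninformative observations, so that $q_j$ and $\pi_j$ are deterministic. Choose a tangent vector $u_0\ne0$ and put $u_j=\mathsf P_ju_{j-1}$. Given numbers $x_0=0,x_1,\dots,x_J$ with $x_1>0$, use the scalar feature

$$\varphi(v;s_j)=(x_j-x_{j-1})\,u_j(v)/\pi_j(v).$$

At $\theta=0$ we have $\partial_\theta q_j=\mathsf P_j\partial_\theta q_{j-1}+(x_j-x_{j-1})u_j$. The full derivative of $q_j$ is thus $x_ju_j$, and its truncated derivative is $(x_j-x_{j^\flat})u_j$. It follows that $g_k(0)=0$ and

$$J\,g_k'(0)=\sum_{j=1}^J\mathfrak m_{\pi_j}(u_j,u_j)\,x_j\,(x_j-x_{j^\flat}). \tag{4.2}$$

If (4.2) is negative, zero repels the scalar flow, and $|\theta_t|$ is bounded away from zero whenever $\theta_0\neq0$. The mean $q_1(u_1/\pi_1)$ vanishes at $\theta=0$ and is strictly increasing in $\theta$, provided $u_1\ne0$. The error is then bounded away from zero as well. In both constructions below, $u_1=u_0$.

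**Step 3: The case $2\le k<\infty$.** Take $\mathsf P_j=I$ and choose $\pi_0,u_0$ with $A=\mathfrak m_{\pi_0}(u_0,u_0)>0$. Let $J=7k$. For $j\ge1$, put $x_j=1$ if $k$ divides $j$, and $x_j=1/2$ otherwise.

The first block contributes $A(1+(k-1)/4)$ to (4.2). Each of the other six contributes $-A(k-1)/4$. The total is $A(1-5(k-1)/4)<0$.

**Step 4: The case $k=1$.** Suppose that some $p\in\Delta$, tangent vector $u$ and admissible transition matrix $\mathsf K$ satisfy

$$A':=\mathfrak m_{\mathsf Kp}(\mathsf Ku,\mathsf Ku)>\mathfrak m_p(u,u)=:A. \tag{4.3}$$

Take $\pi_0=p$, $u_0=u$, $J=2n$, $\mathsf P_{n+1}=\mathsf K$, and $\mathsf P_j=I$ otherwise. With $x_j=\min(j,2n-j)$, the sum (4.2) equals

$$\tfrac n2\big[(n+1)A-(n-1)A'\big],$$

which is negative for large $n$.

It remains to show that $\mathsf S$ is logarithmic if (4.3) never holds. Fix a state $v$. Let $\nu,\nu'$ be probability vectors that vanish exactly at $v$, and put

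$$p_t=(1-t)\delta_v+t\nu,\qquad p_t'=(1-t)\delta_v+t\nu'.$$

Since $\mathsf S(p_t,v)=\mathcal H(p_t)-t\frac d{dt}\mathcal H(p_t)$, we have

$$\frac d{dt}\mathsf S(p_t,v)=t\,\mathfrak m_{p_t}(\nu-\delta_v,\nu-\delta_v).$$

Consider the kernel that fixes $v$ and redraws every other state from $\nu'$. It maps $p_t$ to $p_t'$ and $\nu-\delta_v$ to $\nu'-\delta_v$, and the analogous kernel for $\nu$ maps them back. As neither kernel increases $\mathfrak m$, the functions $\mathsf S(p_t,v)$ and $\mathsf S(p_t',v)$ have the same derivative. They also have the same limit as $t\to0$, so they agree.

Thus $\mathsf S(q,v)=S_v(q(v))$ for smooth functions $S_v$. There are at least three states, so (4.1) with $u=\delta_v-\delta_w$ gives

$$xS_v'(x)=x'S_w'(x')\qquad\text{for }v\ne w,\quad x,x'>0,\quad x+x'<1 .$$

Any two values of $x$ can be compared with one sufficiently small $x'$. Hence $xS_v'(x)$ is a constant $-\kappa$, independent of $v$. Strict propriety forces $\kappa>0$.

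**Step 5: The case $k=\infty$.** Take $J=2$, $\mathsf P_j=I$ and uninformative observations. Fix a nonconstant function $\phi$ and let $p^t\propto e^{t\phi}\pi_0$. Let $d(t)$ be the excess expected score of $p^t$ under $\pi_0$. Since $d(1)>0$, there is $0<\epsilon<1$ with $d(1\pm\epsilon)>d(1)/2$.

The map $t\mapsto p^t(\phi)$ is strictly increasing. Choose a smooth function $\chi$ that equals one at $p^1(\phi)$ and zero at $p^{1\pm\epsilon}(\phi)$. Set

$$\varphi(\cdot\,;s_1)=\phi,\qquad\varphi(\cdot\,;s_2)=-\chi(q_1(\phi))\,\phi .$$

The excess loss is $d(1)/2$ at $\theta=1$ and $d(1\pm\epsilon)$ at $\theta=1\pm\epsilon$. Exact gradient flow started near $1$ therefore stays in $(1-\epsilon,1+\epsilon)$, where the error is bounded away from zero. ∎

**Remark 2 (Scope of the counterexamples).** The features in Step 3 are synchronized with the detachments, so that step is specific to periodic truncation. Step 5 applies to any scheme that computes the exact gradient on two cycles. For the logarithmic score, it gives a problem on which the exact gradient is trapped and the one-step gradient converges from every initial value.

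### 4.2 Divergence for the Energy Score

We return to (1.1)–(1.2), which is a time-homogeneous model with a particle-wise analysis map. The truth and the $N$ initial members are drawn independently from the invariant law $\mathsf N(0,\mathrm{diag}(2,\varsigma^2))$. We use the empirical energy score of Bach et al. (2026),

$$\frac1N\sum_n\|v^{(n)}-v^\dagger\|-\frac1{2N^2}\sum_{n,n'}\|v^{(n)}-v^{(n')}\| .$$

**Theorem 4.** *Fix $k\in\mathbb N$. For all sufficiently small $\varsigma>0$, all sufficiently large multiples $J$ of $k$, and every $N\ge1$, the following hold.*

1. *At $\theta=0$ the members are conditionally independent draws from $\pi_j$. The expected loss is convex in $\theta$, with unique minimizer $0$.*
2. *For every $\theta$, the filter forgets its initial ensemble after two cycles.*
3. *The iteration $\theta_{m+1}=\theta_m-\gamma_mg_k(\theta_m)$ satisfies $|\theta_m|\to\infty$ whenever $\theta_1\ne0$, $\gamma_m>0$ and $\sum_m\gamma_m=\infty$.*

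**Proof.** The first coordinates of the states are independent $\mathsf N(0,2)$ variables. The second coordinate at time $j$ is independent of the first coordinates up to that time. Hence

$$\pi_j=\mathsf N\big((y_j^\dagger/2,0),\ \mathrm{diag}(1,\varsigma^2)\big).$$

At $\theta=0$, update (1.2) draws each member independently from this law. The difference $X$ between a member and the truth then has law $\mathsf N(0,\mathrm{diag}(2,2\varsigma^2))$.

One cycle maps a displacement $o$ of a member to $(o_2/(2\varsigma),0)$. This linear map squares to zero, which proves claim 2. It also shows that the bias translates the whole ensemble by $\theta u$ at cycle 1, and by $\theta w$ at later cycles, where

$$w=u+(1,0)=\big(\tfrac1{2k},\,2\varsigma\big).$$

The pairwise term of the score is invariant under translations. The functions $\mathbb E\|X+\theta u\|$ and $\mathbb E\|X+\theta w\|$ are even and strictly convex in $\theta$. This proves claim 1.

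The truncated derivative of each member is $u$ at the first cycle of a block and $w$ at the other cycles. Put $e(o)=\mathbb E[(X+o)/\|X+o\|]$. Since $u+(k-1)w=(-\tfrac12,\,2k\varsigma)$,

$$g_k(\theta)=-\frac{e_1(\theta w)}{2k}+2\varsigma\,e_2(\theta w)+\frac1J\big\langle u,\ e(\theta u)-e(\theta w)\big\rangle. \tag{4.4}$$

This function is odd. Let $\theta>0$ and $\bar\theta=\min(\theta,1)$.

By symmetry, $e_i(o)=0$ when $o_i=0$. The total variation bound for shifted Gaussians then gives $|e_i(o)|\le\min(1,|o_i|/\sqrt{\mathrm{Var}X_i})$. At both $\theta u$ and $\theta w$ we therefore have $|e_1|\le\bar\theta$ and $|e_2|\le2\bar\theta$.

For a lower bound, let $Z\sim\mathsf N(0,2)$ and let $\mathsf n$ be its density. Then

$$e_1(\theta w)=\mathbb E\int_0^\infty\frac{a\,\big[\mathsf n(a-\tfrac\theta{2k})-\mathsf n(a+\tfrac\theta{2k})\big]}{\sqrt{a^2+\varsigma^2(Z+2\theta)^2}}\,da .$$

The integrand is positive, so this is at least its value at $\varsigma=1$. That value is a continuous positive function of $\theta>0$ with a positive limit at infinity. By Fatou's lemma, its ratio to $\theta$ has a positive lower limit at zero. Hence $e_1(\theta w)\ge c_k\bar\theta$, with $c_k>0$ independent of $\varsigma$.

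Substitution in (4.4) gives

$$g_k(\theta)\le\bar\theta\Big(-\frac{c_k}{2k}+4\varsigma+\frac{2+8\varsigma}J\Big)\le-\frac{c_k}{4k}\,\bar\theta$$

for small $\varsigma$ and large $J$. Thus $|\theta_{m+1}|\ge|\theta_m|+\gamma_m\frac{c_k}{4k}\min(|\theta_1|,1)$, which proves claim 3. ∎

The mean-field version of (1.2) is a log-linear tilt of the Bayes update. By Theorem 1, one-step training with the logarithmic score succeeds on the same example.

## 5 Conclusion and Future Work

Strict propriety identifies the minimizer of a filtering loss. For one-step training to reach that minimizer on every model, the divergence of the score must also not increase under the forecast. Relative entropy has this property. Using it, we proved convergence for realizable log-linear filters and, on noisy dissipative systems, for large neural ensemble filters trained on one trajectory.

The results have limitations. Training uses true states. The logarithmic score requires an analysis density, at least up to normalization, so our positive results do not cover general particle-wise maps. Theorem 2 uses a fixed encoder and a network that stays near its initialization. The sizes produced by its proof can be exponential in the dimension or worse. Theorems 3 and 4 are worst-case statements and are compatible with the successful energy-score experiments of Bach et al. (2026).

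Two questions remain. One is to find structured models for which the sizes in Theorem 2 are polynomial in the dimension. The other is to identify architectures on which truncated energy-score training converges.

## Appendix A. Auxiliary Results

### A.1 A Regularized Bayes Update

Let $\lambda'(y)=2^{-d_y}e^{-\|y\|_1}$, and recall the set $\mathcal C_T$ from the proof of Theorem 2.

**Lemma A.1.** *Under Assumption 1, for every $T\ge2$ there are $d_z$, $N_0$ and probability densities $\tilde\rho_z$, indexed by $z\in[-1,1]^{d_z}$, with the following properties.*

(a) *There is a continuous function $F$ on $[-1,1]^{d_v+d_z+d_y}$ such that $\mathsf B(\tilde\rho_z;y)(dv)\propto e^{F(\tanh v,z,\tanh y)}\lambda(dv)$.*

(b) *We have $\tilde\rho_z(v,y)\ge\lambda(v)\lambda'(y)/T$ and $\tilde\rho_z(\|v\|>T+1)\le1/T$.*

(c) *Let $q$ be any probability measure, and let $z$ be the average of $\psi$ over $N\ge N_0$ independent draws from $\mathsf Pq$. With probability at least $1-T^{-4}$, we have $\mathsf{QP}q\le e^{3/T}\tilde\rho_z$ everywhere on $\mathcal C_T$.*

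**Proof.** Let $V$ be the volume of the ball $\{\|v\|\le T+1\}$, and put $\tau=1/(2TV)$. The densities $\mathsf Pq$ are Gaussian convolutions, so they share a Lipschitz constant.

Choose a sufficiently fine finite continuous partition of unity $(\chi_l)$ on the ball. For each $l$, choose a continuous probability density $k_l$ supported sufficiently near the support of $\chi_l$. Then, for every $q$ and every $v$ in the ball,

$$\Big|\sum_l\chi_l(v)\int k_l\,d(\mathsf Pq)-\mathsf Pq(v)\Big|\le\tau/3 .$$

Choose $d_z$ and vectors $\gamma_l$ with $\|k_l-\langle\gamma_l,\psi\rangle\|_\infty\le\tau/3$, and put

$$\hat p_z(v)=\Big(\sum_l\chi_l(v)\langle\gamma_l,z\rangle\Big)_+ .$$

The features are bounded. By Chebyshev's inequality there is therefore an $N_0$, independent of $q$, such that $\max_l|\langle\gamma_l,z-\mathbb Ez\rangle|\le\tau/3$ with probability at least $1-T^{-4}$ for $N\ge N_0$. On this event, $|\hat p_z-\mathsf Pq|\le\tau$ on the ball.

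Let $\chi$ be continuous with $\mathbf 1_{\mathcal C_T}\le\chi\le\mathbf 1_{\mathcal C_{T+1}}$. Define

$$U_z(v,y)=\chi(v,y)\,(\hat p_z(v)+\tau)\,\ell(y\mid v),\qquad \tilde\rho_z=\Big(1-\frac1T\Big)\frac{U_z}{\int U_z}+\frac{\lambda\otimes\lambda'}T .$$

Property (b) is immediate.

The function $\log\big(T\tilde\rho_z/(\lambda\otimes\lambda')\big)$ is continuous in $(v,z,y)$ and vanishes when $(v,y)$ lies outside the compact set $\mathcal C_{T+1}$. In the coordinates $(\tanh v,z,\tanh y)$ it extends continuously to the closed cube. This proves (a).

On the event above, $U_z\ge\mathsf{QP}q$ on $\mathcal C_T$, and $\int U_z\le1+2\tau V=1+1/T$. Since $(1+1/T)/(1-1/T)\le e^{3/T}$ for $T\ge2$, property (c) follows. ∎

### A.2 Linearization of the Network

**Lemma A.2.** *Let $F$ be continuous on the input cube and let $\tau>0$. There is $R_0$ such that, for every $R\ge R_0$ and all sufficiently large $W$, the following hold. First, $\|\nabla_\theta f_\theta\|^2\le2$ on $\Theta$. Second, there is $\theta^\circ\in\Theta$, depending only on the initialization, with*

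$$\mathbb E\sup_{\theta\in\Theta}\sup_x\big|\langle\nabla_\theta f_\theta,\theta-\theta^\circ\rangle-(f_\theta-F)\big|\le\tau .$$

**Proof.** The last coordinate of $x$ is one. Finite linear combinations of the functions $\tanh\langle w,x\rangle$ are therefore uniformly dense in the continuous functions on the cube (Cybenko, 1989). Approximate $F$ by such a combination, and average each term over a small ball of weights with respect to the Gaussian law. This produces a bounded function $A$ with

$$\sup_x\big|F-\mathbb E_{w\sim\mathsf N(0,I)}[A(w)\tanh\langle w,x\rangle]\big|\le\tau/2 .$$

Let $R_0=1+\sup|A|$. Define $\theta^\circ$ by keeping the initial inner weights $w_i$ and setting $a_i=A(w_i)/\sqrt W$. Then $\theta^\circ\in\Theta$. The summands defining $f_{\theta^\circ}$ are bounded and continuous on a compact set, so the uniform law of large numbers gives

$$\limsup_{W\to\infty}\mathbb E\sup_x|f_{\theta^\circ}-F|\le\tau/2 .$$

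On $\Theta$ we have $\sum_ia_i^2\le R^2$. Also $\|x\|^2\le d_x$, and $\tanh$ and its first two derivatives are bounded by one. Thus $\|\nabla_\theta f_\theta\|^2\le1+R^2d_x/W$.

The Hessian in $\theta$ is block diagonal over neurons, with norm at most $(\sqrt{d_x}+Rd_x)/\sqrt W$. Taylor's formula gives

$$\big|\langle\nabla_\theta f_\theta,\theta-\theta^\circ\rangle-(f_\theta-f_{\theta^\circ})\big|\le\frac{2R^2(\sqrt{d_x}+Rd_x)}{\sqrt W}.$$

Both claims follow for large $W$. ∎
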